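# LEARNING THE SHAPE OF A GENERALIZED DOUBLE PARETO PRIOR WHEN $p\gg n$

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how much a linear model with $p$ Gaussian predictors and $n=p^{\gamma+o(1)}$ observations, $0<\gamma<1$, reveals about the shape $\alpha$ of a generalized double Pareto prior. The prior scale and the error variance are unknown. The shape can be learned if $\gamma>\min(1-2/\alpha,\,3/4)$, and it cannot if the inequality is reversed. Above this boundary we find the optimal asymptotic variance, constants included, and show that it has phase transitions at $\alpha=2$, $4$ and $8$. An explicit estimator attains it, and the hierarchical posterior satisfies a Bernstein–von Mises theorem on average over the hyper-parameters. Below the boundary, and given the signal-to-noise ratio, the posterior is the hyper-prior truncated to $\alpha>2/(1-\gamma)$. The main tool is a bound on the Fisher information of the intractable marginal likelihood, derived from the normal mixture representation of the prior.

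*Key words and phrases:* Bernstein–von Mises theorem, empirical Bayes, Fisher information, heavy tails, high-dimensional data, hyper-prior, phase transition.

## 1. Introduction

The shape of a shrinkage prior decides whether a regression is explained by a few large coefficients or by many small ones. The generalized double Pareto (GDP) prior of Armagan, Dunson, and Lee (2013) covers this range with one parameter $\alpha$, which gives Cauchy-like tails at $\alpha=1$ and the Laplace prior as $\alpha\to\infty$. Those authors put hyper-priors on the shape and scale. They also cautioned that the data might say too little about them to improve on a default, and they left the case $p\gg n$ aside. Gianola (2013) raised a similar concern for whole-genome regression. Procedures that adapt the shape have since been proposed (Griffin and Hoff (2020), Lee et al. (2020)). Contraction theory for the coefficients (Song and Liang (2017)) does not tell us whether the shape itself is learned.

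The closest results come from empirical Bayes regression. Mukherjee, Sen, and Sen (2023) and Fan et al. (2023) proved consistency of likelihood-based estimates of the prior when $n$ is at least of order $p$. Lee and Deb (2026) obtained limit distributions for parametric priors with all moments finite when $p=o(n)$. For $n\ll p$, Fan et al. (2026) showed that the $k$th moment of the prior can be estimated from $p^{1-c(k)}$ observations, and that $n\ge p^{1-o(1)}$ is the threshold for nonparametric consistency. They allow more general designs than we do. The signal-to-noise ratio has threshold $n\asymp\sqrt p$ (Dicker (2014), Verzelen and Gassiat (2018)), and detection boundaries for sparse signals are known (Ingster, Tsybakov, and Verzelen (2010), Arias-Castro, Candès, and Plan (2011)).

To our knowledge, neither an efficiency bound nor a limiting posterior distribution is available for the shape of a prior when $n\ll p$. The obstacle is the marginal likelihood, a $p$-dimensional integral that retains a vanishing fraction of the information in the coefficients. The usual second-moment comparison with a Gaussian model does not measure this fraction, because the two models are asymptotically singular wherever the shape can be learned.

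Our contributions are (i) a bound on the Fisher information of the marginal likelihood that holds for every design, (ii) its sharp evaluation for Gaussian designs, (iii) an estimator that attains the bound without knowing the regime, (iv) a Bernstein–von Mises theorem under any hyper-prior density, and (v) the limit of the posterior where learning is impossible.

## 2. Generalized Double Pareto Prior in High Dimensions

Let $y=X\beta+\epsilon$, where $X$ is $n\times p$ with columns $x_j$. We assume the following throughout.

- **(A1)** The entries of $X$ are independent $\mathrm N(0,1/n)$, $\epsilon\sim \mathrm N(0,\sigma^2\mathbf I)$, and $X,\beta,\epsilon$ are independent.
- **(A2)** $p\to\infty$ and $\log n/\log p\to\gamma\in(0,1)$.
- **(A3)** $\beta_j=\sigma\eta_pb_j$, where the $b_j$ are independent with density $(\alpha/2)(1+|b|)^{-\alpha-1}$, and $\eta_p=\eta\sqrt n\,p^{-1/(\alpha\wedge2)}$.

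Thus $\beta_j\sim\mathrm{GDP}(\sigma\eta_p/\alpha,\alpha)$, and the columns of $X$ have about unit length. The factor in $\eta_p$ keeps the signal-to-noise ratio $\|\beta\|^2/(n\sigma^2)$ of order one for every $\alpha\ne2$. The unknowns are $\theta=(\alpha,\eta)\in(0,\infty)^2$ and $\sigma$. For Bayesian inference we give $\theta$ a probability density $\pi$, and $\sigma$ the prior $d\sigma/\sigma$.

**Proposition 1.** *The law $\mathbb P_\theta$ of $\mathcal D=(X,y/\|y\|)$ does not depend on $\sigma$. The posterior $\Pi$ of $\theta$ given $(X,y)$ equals its posterior given $\mathcal D$.*

*Proof.* The response is proportional to $\sigma$. If $\ell_\theta$ is its density given $X$ at $\sigma=1$, then
$$\int\sigma^{-n-1}\ell_\theta(y/\sigma)\,d\sigma=\|y\|^{-n}\int u^{n-1}\ell_\theta(uy/\|y\|)\,du .$$
The last integral is the density of $y/\|y\|$. ∎

The variance of $b_j$ for $\alpha>2$, and its kurtosis for $\alpha>4$, are
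$$v(\alpha)=\frac{2}{(\alpha-1)(\alpha-2)},\qquad \kappa(\alpha)=\frac{6(\alpha-1)(\alpha-2)}{(\alpha-3)(\alpha-4)} .$$
Note that $\kappa'<0$. For $\alpha>2$ the proportion of variance explained is $h=\eta^2v/(1+\eta^2v)$.

By Proposition 1 we may choose a convenient $\sigma$ for each $\theta$. Unless stated otherwise, we take $\sigma^2=1-h$ if $\alpha>2$ and $\sigma^2=1$ if $\alpha<2$. Put
$$\delta=\sigma\eta_p,\qquad L=\log(1/\delta),\qquad t=(2\alpha L)^{1/2},\qquad N=p(\delta/t)^\alpha .$$
A coefficient stands out from the noise when it exceeds $t$, and about $N$ coefficients do so. The information about $\alpha$ turns out to be
$$
I=\begin{cases}N/\alpha^2,&0<\alpha<4,\ \alpha\ne2,\\[2pt] NL^2,&4<\alpha<8,\\[2pt] h^4\kappa'(\alpha)^2\,n^4/(24p^3),&\alpha>8.\end{cases}\tag{2.1}
$$
More explicitly, $L\sim\frac12\log(p/n)$ for $\alpha>2$, and
$$N\sim\Big\{\frac{\eta^2n}{(2-\alpha\gamma)\log p}\Big\}^{\alpha/2}\ \ (\alpha<2),\qquad N\sim p\Big\{\frac{hn}{\alpha vp\log(p/n)}\Big\}^{\alpha/2}\ \ (\alpha>2).$$
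Both $I$ and $p\delta^{\alpha\wedge8}$ are $p^{\rho+o(1)}$, where
$$\rho=\gamma\alpha/2\ \ (\alpha\le2),\qquad \rho=1-(1-\gamma)(\alpha\wedge8)/2\ \ (\alpha\ge2).$$
Define
$$\Theta_+=\{\theta:\rho>0,\ \alpha\notin\{2,4,8\}\},\qquad\Theta_-=\{\theta:\rho<0\},\qquad\alpha_\gamma=2/(1-\gamma).$$
We have $\rho>0$ exactly when $\gamma>\min(1-2/\alpha,3/4)$. If $\gamma<3/4$ then $\Theta_-=\{\alpha>\alpha_\gamma\}$, and otherwise $\Theta_-$ is empty.

## 3. Fisher Information in Linear Models

Write $d=\log\delta$. A dot denotes the directional derivative $\partial_\alpha+\dot d\,\partial_d$, where the slope $\dot d$ is at our disposal. Let $V=\delta^2v$ if $\alpha>2$, and $V=0$ if $\alpha<2$. In both cases $\sigma^2=1-pV/n$. Let $\Delta$ be the score of the marginal law of $(X,y)$ in this direction.

### 3.1. A Bound from the Normal Mixture Representation

By Proposition 1 of Armagan, Dunson, and Lee (2013), we can generate $\beta_j\sim \mathrm N(0,\tau_j)$, $\tau_j\sim\mathrm{Exp}(\lambda_j^2/2)$ and $\lambda_j\sim\mathrm{Ga}(\alpha,\delta)$. Given $X$ and the $\tau_j$,
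$$y\sim \mathrm N(0,K),\qquad K=\sigma^2\mathbf I+\sum_j\tau_jx_jx_j' .$$
Let $K_j=K-\tau_jx_jx_j'$, and put
$$r_j=x_j'K_j^{-1}x_j,\qquad \zeta_j=x_j'K_j^{-1}y/\sqrt{r_j}.$$
Up to scaling, these are the sparsity and quality factors that Tipping and Faul (2003) used to fit the relevance vector machine.

We compare the regression with a scalar problem. Let $\phi$ be the standard normal density, let $f_r$ be the density of $\sqrt r\beta_j$, and set
$$m_r=f_r*\phi,\qquad \mu_r=\dot f_r*\phi-\tfrac12r\dot Vm_r'',\qquad\psi_r=\mu_r/m_r .$$
The second term of $\mu_r$ accounts for the change in the error variance.

**Proposition 2.** *For every design with nonzero columns, with expectations taken given $X$,*
$$
(\mathbb E\Delta^2)^{1/2}\le\Big[\mathbb E\Big\{\sum_{j=1}^p\psi_{r_j}(\zeta_j)\Big\}^2\Big]^{1/2}+\frac{|\dot V|}{\sigma^2}\Big\|XX'-\frac pn\mathbf I\Big\|_F.\tag{3.1}
$$

*Proof.* Let $s(\tau)$ be the score of the mixing density. It is square integrable, being a conditional expectation of the gamma score. The derivative of the normal log-likelihood when $K$ moves in the direction $A$ is
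$$Q(A)=\tfrac12\{y'K^{-1}AK^{-1}y-\mathrm{tr}(K^{-1}A)\},$$
and $\mathbb E\{Q(A)^2\mid\tau\}\le\|A\|_F^2/(2\sigma^4)$. The observed score is the conditional mean of the complete-data score (Louis (1982)). Hence $\Delta$ is the mean, given $y$, of
$$\sum_j\{s(\tau_j)-\dot VQ(x_jx_j')\}+\dot VQ\Big(XX'-\frac pn\mathbf I\Big).$$

By the Sherman–Morrison formula, the likelihood as a function of $\tau_j$ is proportional to the $\mathrm N(0,1+r_j\tau_j)$ density at $\zeta_j$. Its logarithmic derivative in $\tau_j$ is $Q(x_jx_j')$. For this density, $\partial_\tau=(r_j/2)\partial_\zeta^2$. It follows that
$$\mathbb E\{s(\tau_j)-\dot VQ(x_jx_j')\mid y,\tau_{-j}\}=\psi_{r_j}(\zeta_j).\tag{3.2}$$
Replacing each summand by (3.2) leaves its mean given $y$ unchanged. The inequalities of Jensen and Minkowski now give (3.1). ∎

### 3.2. Least Favorable Directions

Take
$$\dot d=\alpha^{-1}\log(t/\delta)\ \ (\alpha<4),\qquad \dot d=-v'/(2v)\ \ (\alpha>4).\tag{3.3}$$
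The first choice preserves, to first order, the number of coefficients above $t$. The second preserves $h$, so that $\dot V=0$.

**Theorem 1.**

1. *In the direction (3.3), $\mathbb E\Delta^2\le\{1+o(1)\}I$, uniformly on compact subsets of $\Theta_+$.*
2. *In the direction with $\dot V=0$, $\mathbb E\Delta^2\to0$, uniformly on compact subsets of $\Theta_-$. If $\gamma<1/2$, this holds for every bounded $\dot d$.*

All theorems are proved in Section 7.

## 4. Efficient Estimation of the Shape

The estimator is built from the marginal scores $z=\sqrt nX'y/\|y\|$.

**Proposition 3.** *Let $z$ be computed from $n'\to\infty$ of the rows, and let $S=\sigma^2+\|\beta\|^2/n$. For any law of $\beta$, we have $z=g+\nu\beta$, where $g\sim \mathrm N(0,\mathbf I_p)$ is independent of $\beta$ and*
$$\nu=\{n'/(nS)\}^{1/2}\{1+O_P(n'^{-1/2})\}.$$

*Proof.* Condition on $\beta$ and put $u=\beta/\sqrt{nS}$, so that $\|u\|<1$. Regressing each row of $X$ on its response gives
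$$z=\|y\|S^{-1/2}u+(\mathbf I-uu')^{1/2}g,\qquad \|y\|^2/S\sim\chi^2_{n'}.$$
The second term equals $g-au$ with $|a|\le|u'g|=O_P(1)$. ∎

### 4.1. A Pilot Estimate

Let $z_*=\max_j|z_j|$, computed from all rows. If $z_*^2<n/\log p$, set
$$\tilde\alpha=\frac{\log p}{\log(z_*\sqrt{p/n})},\qquad\tilde t^{\,2}=\tilde\alpha\log(p/n).$$
Otherwise set
$$\tilde\alpha=\frac{\log\#\{j:|z_j|>\log p\}}{\log(\sqrt n/\log p)},\qquad \tilde t^{\,2}=2\log p-\tilde\alpha\log n .$$

In the second case a few large coefficients add noise to all the scores, so we remove them. Compute $\bar\beta=(n/n_1)X_1'y_1$ from the first $n_1=\lfloor n/\log p\rfloor$ rows. Let $\tilde\beta$ keep the $\lfloor\log p\rfloor$ entries of $\bar\beta$ of largest magnitude. Then recompute $z$ from the remaining rows, with response $y_2-X_2\tilde\beta$.

### 4.2. Estimating Equations

Let $H_k$ be the monic Hermite polynomials and $\hat t=\tilde t+(\log p)^{1/4}$. Define
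$$T_0=\frac1p\sum_j1\{|z_j|>\hat t\},\qquad T_1=\frac1p\sum_j\log_+\frac{|z_j|}{\hat t},\qquad\hat V=\frac1p\sum_jH_2(z_j).$$
Let $M_0(a,\omega)$ and $M_1(a,\omega)$ be the expectations of the summands of $T_0$ and $T_1$ when $z_j$ is replaced by $\hat te^{\omega/a}b+U$. Here $\hat t$ is held fixed, $b$ has the density in (A3) with shape $a$, and $U$ is an independent standard normal. Put $w_p=\log\log p/\log p$.

- If $\tilde\alpha<4$, solve $M_0=T_0$ and $M_1=T_1$ over $|a-\tilde\alpha|\le w_p$, $|\omega-\log T_0|\le1$. Set $\hat\alpha=a$ and $\hat I=pT_0/\hat\alpha^2$.
- If $4\le\tilde\alpha<8$, solve $M_0=T_0$ and $\hat t^2e^{2\omega/a}v(a)=\hat V$ over $|a-\tilde\alpha|\le w_p$. Set $\hat\alpha=a$ and $\hat I=pT_0\log^2(p/n)/4$.
- If $\tilde\alpha\ge8$, solve $\kappa(\hat\alpha)=\sum_jH_4(z_j)/(p\hat V^2)$ over $\hat\alpha>4$. Set $\hat I=p\hat V^4\kappa'(\hat\alpha)^2/24$.

If any step is undefined, or $\hat I=0$, set $\hat\alpha=\hat I=1$. The first rule is the estimator of Hill (1975) with a correction for normal noise. The third is a moment estimator of the kind used by Griffin and Hoff (2020) and Fan et al. (2026). All three depend on $\mathcal D$ alone.

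**Theorem 2.** *For every $\theta\in\Theta_+$ and $\sigma>0$, $\sqrt I(\hat\alpha-\alpha)\to \mathrm N(0,1)$ in distribution and $\hat I/I\to1$ in probability.*

**Remark 1.** The construction explains the transitions. Below $\alpha=2$, a few coefficients carry nearly all the signal. Below $\alpha=4$, the shape is read from the relative sizes of the visible coefficients. Between $4$ and $8$, the variance is estimated well enough that their number is more informative. Above $8$, the kurtosis of the invisible coefficients takes over.

## 5. Posterior Inference on the Shape

Write $\Phi$ for the standard normal law and for its distribution function.

**Theorem 3.** *Let $\pi$ be any probability density on $(0,\infty)^2$.*

1. *The posterior of $\alpha$ is asymptotically normal:*
$$\int_{\Theta_+}\mathbb E_\theta\big\|\Pi(\alpha\in\cdot\mid X,y)-\mathrm N(\hat\alpha,1/\hat I)\big\|_{TV}\,\pi(\theta)\,d\theta\to0 .$$
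2. *For all estimators $a_p(X,y)$ and all $x>0$,*
$$\limsup_{p\to\infty}\int_{\Theta_+}\inf_{\sigma>0}\mathbb P_{\theta,\sigma}\big(\sqrt I\,|a_p-\alpha|\le x\big)\,\pi(\theta)\,d\theta\le\{2\Phi(x)-1\}\,\pi(\Theta_+),$$
*with equality for $\hat\alpha$.*

Since $\pi$ can be supported on any open set, the constants in (2.1) cannot be improved on any neighborhood.

**Theorem 4.** *Let $\gamma<3/4$.*

1. *If $\theta,\theta'\in\Theta_-$ have the same $h$, the total variation distance between the two laws of $(X,y)$ at any common $\sigma$ tends to zero. Hence $\alpha$ cannot be estimated consistently on $\Theta_-$, even if $h$ and $\sigma$ are known.*
2. *For any density $\pi$,*
$$\int_{\Theta_-}\mathbb E_\theta\big\|\Pi(\alpha\in\cdot\mid h,X,y)-\pi(\alpha\in\cdot\mid h,\ \alpha>\alpha_\gamma)\big\|_{TV}\,\pi(\theta)\,d\theta\to0 .$$
*If $\gamma<1/2$, the joint posterior of $(\alpha,\eta)$ converges to $\pi(\cdot\mid\alpha>\alpha_\gamma)$ in the same sense.*

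**Remark 2.** Armagan, Dunson, and Lee (2013) used the density $(1+\alpha)^{-2}(1+\eta)^{-2}$. With this choice of $\pi$, $\gamma<1/2$ and a true shape above $\alpha_\gamma$, the limiting posterior density is $(1+\alpha_\gamma)/(1+\alpha)^2$ on $\alpha>\alpha_\gamma$. The posterior moves away from the hyper-prior, but to a position set by $n$ and $p$.

**Remark 3.** At their default shape $\alpha=1$, we have $I\sim\eta\,[n/\{(2-\gamma)\log p\}]^{1/2}$. This shape can be learned for every $\gamma$, at the rate $(n/\log p)^{-1/4}$.

## 6. Discussion

Heavy tails can be learned from very few observations per predictor, while all shapes above $8$ need about $p^{3/4}$ observations. For $\alpha>2$ the efficient estimator uses only the marginal scores, so reducing the data to these summary statistics loses nothing to first order.

The sharp results assume independent Gaussian predictors and a correctly specified prior family. We have not treated the boundary cases $\alpha\in\{2,4,8\}$ in Theorems 2 and 3, or the case $\rho=0$. The posterior limits hold on average over $\theta$, whereas Theorem 2 and the first part of Theorem 4 hold at every point. The proof of Proposition 2 uses neither the law of the design nor the form of the mixing density, so it offers a route to correlated predictors and to other normal scale mixtures.

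## 7. Technical Details

The constants $c,C>0$ may change from line to line, and $\Lambda$ denotes a quantity bounded by $C(\log p)^C$. In Sections 7.1 and 7.2, bounds hold for large $p$, uniformly over $|\dot d|\le C\log p$ and over $\theta$ in a compact subset of $\{\alpha\ne2\}$. We use repeatedly that
$$p\delta^\alpha/n\le p^{-c},\qquad\text{and}\qquad \delta^2\asymp n/p\ \text{ if }\alpha>2.\tag{7.1}$$

### 7.1. The Scalar Problem

Let $U$ be standard normal and independent of $\tau$. Then $Z_r=U(1+r\tau)^{1/2}$ has density $m_r$. Define
$$\Psi=\sup_{1/2\le r\le2}(|\psi_r|+|\partial_r\psi_r|),\qquad J(r)=\mathbb E\psi_r(Z_r)^2,\qquad B(r)=\mathbb E\frac{\psi_r(Z_r)H_2(U)}{1+r\tau}.$$

**Lemma 1.** *For $1/2\le r\le2$ the following hold.*

1. *$\mathbb E\Psi(Z_r)^2\le\Lambda\delta^{\alpha\wedge8}$, and $\mathbb E\{\Psi(Z_r)(1+|U|)^k\}\le\Lambda\delta^{\alpha\wedge4}$ for each fixed $k$.*
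2. *$p^2B(r)^2/n\le p^{\rho-c}$.*
3. *On compact subsets of $\Theta_+$, in the direction (3.3), $pJ(r)\le\{1+o(1)\}I$ whenever $r\to1$.*

*Proof.* Write $f=f_1$, so that $f(x)=(\alpha/2)\delta^\alpha(\delta+|x|)^{-\alpha-1}$ and
$$\frac{\dot f}{f}=\frac1\alpha+\log\frac{\delta}{\delta+|x|}+\dot d\Big\{\alpha-\frac{(\alpha+1)\delta}{\delta+|x|}\Big\}.\tag{7.2}$$
For $f_r$, replace $\delta$ by $\sqrt r\delta$. These formulas give
$$f_r\asymp f,\qquad|\partial_rf_r|\le Cf,\qquad|\dot f_r|+|\partial_r\dot f_r|\le\Lambda(1+\log_+|x|)f .$$
In particular $m_r\asymp m_1$ and $|\partial_rm_r|\le Cm_1$. By symmetry, $m_r\ge\phi\int e^{-x^2/2}f_r=\{1-o(1)\}\phi$. Direct integration gives
$$\int_{|x|\le1}|x|^kf\le\Lambda\delta^{\alpha\wedge k},\qquad\int_{|x|>1}|x|^k(1+\log|x|)^2f\le C\delta^\alpha,\tag{7.3}$$
the second bound for $k<\alpha$.

*Part 1.* Split $\mu_r=\mu_r^0+\mu_r^1$ by restricting $f_r$ and $\dot f_r$ to $|x|\le1$ and to $|x|>1$. For $|x|\le1$, every derivative of $\phi$ of order at most six is bounded at $z-x$ by $C\bar\phi(z)$, where $\bar\phi(z)=\phi(z)e^{2|z|}$. Expand $\phi(z-x)$ in $x$. The odd terms vanish. Since $\int\dot f_r=0$, the constant term has coefficient $O(\Lambda\delta^\alpha)$ by (7.3).

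If $\alpha<2$, the second-order remainder is $O(\Lambda\delta^\alpha\bar\phi)$. If $\alpha>2$, then $\int x^2\dot f_r=r\dot V$ and $|\dot V|\le\Lambda\delta^2$. The quadratic term therefore cancels the second term of $\mu_r^0$ up to $O(\Lambda\delta^{\alpha\wedge4}\bar\phi)$, and the fourth-order remainder has the same order. The same argument applies after differentiation in $r$. Thus
$$|\mu_r^0|+|\partial_r\mu_r^0|\le\Lambda\delta^{\alpha\wedge4}\bar\phi,\tag{7.4}$$
while
$$|\mu_r^1(z)|+|\partial_r\mu_r^1(z)|\le\Lambda\int_{|x|>1}(1+\log|x|)\{1+(z-x)^2\}f(x)\phi(z-x)\,dx.\tag{7.5}$$

Write $\|k\|_*^2=\int k^2/m_r$. The right side of (7.4) has integral at most $\Lambda\delta^{\alpha\wedge4}$ and squared norm at most $\Lambda\delta^{2(\alpha\wedge4)}$. For (7.5), both are at most $\Lambda\delta^\alpha$, the latter by Cauchy–Schwarz. This proves the bound on $\mathbb E\Psi^2$ and the case $k=0$. For general $k$, split at $|U|=\log p$ and apply Cauchy–Schwarz to the upper range.

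*Part 2.* If $\alpha\le5$, part 1 gives $|B|\le\Lambda\delta^{\alpha\wedge4}$. The ratio of $p^2B^2/n$ to $p\delta^\alpha$ is then at most $\Lambda(p/n)\delta^{\alpha\wedge(8-\alpha)}$, which is at most $p^{-c}$ by (7.1).

If $\alpha\ge5$, we use
$$\mathbb E\{\psi_r(Z_r)H_2(Z_r)\}=\int(z^2-1)\mu_r=0,\qquad\Big|\frac{H_2(U)}{1+r\tau}-H_2(Z_r)\Big|\le2r\tau(1+U^2).$$
These give $B^2\le CJ(r)\mathbb E\tau^2\le\Lambda\delta^{4+(\alpha\wedge8)}$, which suffices by (7.1).

*Part 3.* Suppose $\alpha>8$. Then $\dot V=0$ and $\int x^4\dot f_r=r^2V^2\kappa'$. One more term of the expansion gives
$$\mu_r^0=r^2V^2\kappa'H_4\phi/24+O(\Lambda\delta^6\bar\phi).$$
Also $\|\mu_r^1\|_*^2\le\Lambda\delta^\alpha=o(\delta^8)$. Hence $J(r)\le\{1+o(1)\}V^4\kappa'^2/24$. Since $V=hn/p$, this is the claim.

Suppose $\alpha<8$. Both $\mu_r^0$ and the part of $\mu_r^1$ containing $\dot V$ have squared norm $O(\delta^{\alpha+c})=o(I/p)$. Fix $0<s<1$. The part of $\dot f_r*\phi$ coming from $1<|x|\le(1-s)t$ is at most $\Lambda k$ in absolute value, where
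$$k(z)=\int_{1<|x|\le(1-s)t}f_r(x)\phi(z-x)\,dx\le\min\{m_r(z),C\delta^\alpha\}.$$
Split the range of $z$ at $|z|=(1-s/2)t$. Since $e^{-t^2/2}=\delta^\alpha$,
$$\|k\|_*^2\le C\delta^{2\alpha}e^{(1-s/2)^2t^2/2}+C\delta^\alpha e^{-s^2t^2/8}=O(\delta^{\alpha+c}).$$

By Cauchy–Schwarz, what remains has squared norm at most $\int_{|x|>(1-s)t}\dot f_r^2/f_r$. Put $|x|=tu$. The measure $f_r\,dx$ becomes $\{1+o(1)\}(N/p)\,\alpha u^{-\alpha-1}du$. By (7.2) and (3.3),
$$\dot f_r/f_r=\begin{cases}1/\alpha-\log u+o(1),&\alpha<4,\\ -L\{1+o(1)\}-\log u,&\alpha>4.\end{cases}$$
Let $p\to\infty$ and then $s\to0$. Under $\alpha u^{-\alpha-1}du$ on $(1,\infty)$, $\log u$ has mean $1/\alpha$ and variance $1/\alpha^2$. This yields the constants in (2.1). ∎

### 7.2. Proof of Theorem 1

Fix $j\ne k$. Let $K_0=K-\tau_jx_jx_j'-\tau_kx_kx_k'$, and put
$$a_j=x_j'K_0^{-1}x_j,\qquad a_k=x_k'K_0^{-1}x_k,\qquad q=x_j'K_0^{-1}x_k/\sqrt{a_ja_k}.$$
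Call an event *overwhelming* if its probability is $1-O(p^{-A})$ for every $A$.

**Lemma 2.** *The event $G$ on which $|a_j-1|+|a_k-1|\le p^{-c}$ and $|q|\le n^{-1/2}\log p$ is overwhelming.*

*Proof.* The tail of $\beta_l$ gives $\mathbb P(\tau_l>u)\le C\delta^\alpha u^{-\alpha/2}$. Take $u=p^{-c_1}$ with $c_1$ small. By (7.1) and Chernoff's bound, it is overwhelming that at most $np^{-c}$ of the $\tau_l$ exceed $u$. Remove those terms from $K_0$ to obtain $\bar K$.

Integrating the tail bound shows that $\mathbb E(\tau;\tau>u)$ for $\alpha>2$, and $\mathbb E(\tau;\tau\le u)$ for $\alpha<2$, are at most $C\delta^\alpha u^{1-\alpha/2}$. Our choice of $\sigma$ then gives $\mathbb E\bar K=\{1+O(p^{-c})\}\mathbf I$.

For a unit vector $w$, $w'\bar Kw-\sigma^2$ is a sum of independent variables whose $i$th moments add up to at most $Ci!(2u/n)^{i-1}$. By Bernstein's inequality, a deviation of $u^{1/4}$ from the mean has probability at most $2\exp(-cnu^{-1/2})$. A union bound over a $1/4$-net of $9^n$ unit vectors shows that $\|\bar K-\mathbf I\|\le p^{-c}$ is overwhelming.

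Both $K_0$ and $\bar K$ dominate $\sigma^2\mathbf I$, and their difference has rank at most $np^{-c}$. Hence $\mathrm{tr}\,K_0^{-1}=n\{1+O(p^{-c})\}$. The vectors $x_j,x_k$ are independent of $K_0$, so the tail bounds for Gaussian quadratic and bilinear forms finish the proof. ∎

Write $\psi_{(j)}=\psi_{r_j}(\zeta_j)$. Given $X$ and all the $\tau_l$, the variable $\zeta_j$ is $\mathrm N(0,1+r_j\tau_j)$. Together with (3.2) and Jensen's inequality, this gives
$$\mathbb E(\psi_{(j)}^2\mid X,\tau_{-j})=J(r_j)\le\Lambda(1+\|x_j\|^4).$$
The event $G$ does not involve $\tau_j$ or $\tau_k$. Its complement therefore contributes $O(p^{-3})$ to $\mathbb E\psi_{(j)}^2$ and to $\mathbb E\psi_{(j)}\psi_{(k)}$.

Now condition on $X$ and on $\tau_l$, $l\ne j,k$, and suppose that $G$ holds. We have
$$r_j=a_j\Big(1-q^2\frac{a_k\tau_k}{1+a_k\tau_k}\Big).$$
So $r_j$ depends only on $\tau_k$, and $|r_j-a_j|\le2q^2$. The same holds with $j$ and $k$ exchanged.

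Each $\zeta_j$ is a positive multiple of $x_j'K^{-1}y$. Given $\tau_j$ and $\tau_k$, the pair $(\zeta_j,\zeta_k)$ is therefore normal, and the Woodbury formula gives its correlation as
$$R=q\,\big[\{1+(1-q^2)a_j\tau_j\}\{1+(1-q^2)a_k\tau_k\}\big]^{-1/2}.$$
Put $A_i(\tau,r)=\mathbb E\{\psi_r(Z_r)H_i(U)\mid\tau\}$, which vanishes for odd $i$. Mehler's formula states that
$$\mathbb E(\psi_{(j)}\psi_{(k)}\mid\tau_j,\tau_k)=\sum_{i\ge0}\frac{R^i}{i!}A_i(\tau_j,r_j)A_i(\tau_k,r_k).\tag{7.6}$$

Fix an even integer $i_0>6/\gamma$. With $s=(1+r\tau)^{1/2}$,
$$A_i(\tau,r)=\int\psi_r(z)H_i(z/s)\phi(z/s)s^{-1}dz.$$
For $1/2\le r\le2$ we have $|\partial_r\log s|\le1$ and $s\le(1+2\tau)^{1/2}\le2s$. Hence, for $i<i_0$,
$$|A_i|+|\partial_rA_i|\le\bar A(\tau):=C\,\mathbb E\{\Psi(Z_2)(1+|U|)^{i_0+2}\mid\tau\}.$$
Lemma 1 gives $\mathbb E\bar A\le\Lambda\delta^{\alpha\wedge4}$. We now average the terms of (7.6) over the independent variables $\tau_j$ and $\tau_k$.

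*The term $i=0$.* For every fixed $r$, $\mathbb EA_0(\tau,r)=\int\mu_r=0$. Since $r_j$ is free of $\tau_j$ and $r_k$ is free of $\tau_k$, the average equals
$$\mathbb E\big[\{A_0(\tau_j,r_j)-A_0(\tau_j,a_j)\}\{A_0(\tau_k,r_k)-A_0(\tau_k,a_k)\}\big]=O\{q^4(\mathbb E\bar A)^2\}.$$

*The term $i=2$.* We have $R^2=q^2\{1+O(q^2)\}/\{(1+a_j\tau_j)(1+a_k\tau_k)\}$. The average is therefore
$$\tfrac12q^2B(a_j)B(a_k)+O\{q^4(\mathbb E\bar A)^2\}.$$

*The remaining terms.* Those with $4\le i<i_0$ contribute $O\{q^4(\mathbb E\bar A)^2\}$. By Parseval and Cauchy–Schwarz, those with $i\ge i_0$ contribute at most $C|q|^{i_0}\mathbb E\Psi(Z_2)^2=O(p^{-3})$.

Sum over all pairs. The terms containing $B$ total at most $p^{\rho-c}$, by Lemma 1. The terms containing $q^4$ total at most $\Lambda(p\delta^{\alpha\wedge4}/n)^2\le p^{-c}$, by (7.1). Finally, $\mathbb E\|XX'-(p/n)\mathbf I\|_F^2\le2p$. Proposition 2 thus yields
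$$(\mathbb E\Delta^2)^{1/2}\le\Big\{p\sup_{|r-1|\le p^{-c}}J(r)+p^{\rho-c}+p^{-c}\Big\}^{1/2}+C\sqrt p\,|\dot V|.\tag{7.7}$$

In the direction (3.3), $\dot V=0$ unless $2<\alpha<4$, and in that case $p\dot V^2\le\Lambda p\delta^4=o(I)$. Part 3 of Lemma 1 now gives the first assertion. On compact subsets of $\Theta_-$, $pJ(r)\le\Lambda p\delta^{\alpha\wedge8}\to0$, and $p\dot V^2\le Cn^2/p$ for bounded $\dot d$. This gives the second. ∎

### 7.3. Proof of Theorem 2

*The pilot.* In Proposition 3, $S\to1$ in probability if $\alpha>2$, and $\log S=O_P(1)$ if $\alpha<2$. Moreover,
$$\log\max_j|b_j|=\alpha^{-1}\log p+O_P(1),\qquad\max_j|g_j|=O_P(\sqrt{\log p}).$$
So, with probability tending to one, the first case of Section 4.1 is used if $\alpha>2$ and the second if $\alpha<2$.

These estimates also give $\tilde\alpha=\alpha+O_P(1/\log p)$ for $2<\alpha<\alpha_\gamma$, and $\tilde\alpha\to\alpha_\gamma$ in probability for $\alpha\ge\alpha_\gamma$. For $\alpha<2$, the count defining $\tilde\alpha$ lies between the binomial counts of $|\beta_j|>C^{\pm1}\log p$, with probability close to one for large $C$. Its logarithm is therefore $\alpha\log(\sqrt n/\log p)+O_P(1)$, and again $\tilde\alpha=\alpha+O_P(1/\log p)$.

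On $\Theta_+$, $\alpha<8$ implies $\alpha<\alpha_\gamma$, and $\alpha>8$ implies $\alpha_\gamma>8$. Hence the correct rule in Section 4.2 is selected with probability tending to one. For $\alpha<8$ we also have $\hat t=t_0+o_P(1)$, where $t_0=t+(\log p)^{1/4}$.

*The scores.* For $\alpha>2$, Proposition 3 gives
$$z_j=g_j+\tilde\delta b_j,\qquad\tilde\delta/\delta\to1\ \text{in probability}.\tag{7.8}$$
For $\alpha<2$, apply it first to the $n_1$ initial rows. This gives $\|\bar\beta-\beta\|_\infty^2/n=O_P(\log p/n_1)$. With $k=\lfloor\log p\rfloor$ and the $\beta_{(i)}$ ordered by decreasing magnitude,
$$\|\tilde\beta-\beta\|^2\le Ck\|\bar\beta-\beta\|_\infty^2+C\sum_{i>k}\beta_{(i)}^2=o_P(n).$$
Now apply Proposition 3 to the remaining rows, conditionally on $\beta$ and the initial rows. It gives (7.8) outside the support of $\tilde\beta$. The $k$ exceptional coordinates change $pT_0$ and $pT_1$ by $O_P(\log^2p)=o_P(\sqrt N)$, so we may use (7.8) for all $j$.

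*The functions $M_0$ and $M_1$.* Let $\alpha<8$. Suppose that $a\to\alpha$, $|\hat t-t_0|\le1$ and $|\omega-\log(N/p)|\le C\log\log p$. The density of $x=\hat te^{\omega/a}b$ has logarithmic derivatives in $(a,\omega)$ bounded by $\Lambda(1+\log_+|x|)$. Split the integrals defining $M_0$, $M_1$ and their derivatives into three ranges.

- The range $|x|\le1$ contributes at most $\Lambda e^{-(\hat t-1)^2/2}\le\Lambda\delta^\alpha e^{-c(\log p)^{3/4}}=o(e^\omega)$.
- The range $1<|x|\le\hat t/2$ contributes at most $\Lambda e^\omega e^{-\hat t^2/8}=o(e^\omega)$.
- For $|x|=\hat tu>\hat t/2$, the law of $u$ is $\{1+o(1)\}e^\omega au^{-a-1}du$. The logarithmic derivatives are $1/a-\log u+o(1)$ and $1+o(1)$. The two summands, averaged over the noise, tend to $1\{u>1\}$ and $\log_+u$ for $u\neq1$.

By dominated convergence, uniformly in this region,
$$(M_0,M_1)\sim e^\omega(1,1/\alpha),\qquad\frac{\partial(\log M_0,\log M_1)}{\partial(a,\omega)}\to\begin{pmatrix}0&1\\-1/\alpha&1\end{pmatrix}.\tag{7.9}$$

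*Fluctuations.* First replace $(\tilde\delta,\hat t)$ by the constants $(\delta,t_0)$. The same splitting shows that the summands of $T_0$ and $\alpha T_1$ have second moments asymptotic to $N/p$ and $2N/p$, mixed moment asymptotic to $N/p$, and third moments $O(N/p)$. Lyapunov's theorem applies because $N\to\infty$.

Next let the scale ratio and the threshold range over deterministic neighborhoods of $1$ and $t_0$ whose widths tend to zero. The summands, as functions of $(b,g)$, form VC-subgraph classes of bounded index. By the same splitting, their differences from the central functions have an envelope $F$ with $\mathbb EF^2=o(N/p)$. For such a class, the expected supremum of the centered sum of $p$ independent terms is at most $C(p\,\mathbb EF^2)^{1/2}$ (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). This is $o(\sqrt N)$, so the limit is unchanged at $(\tilde\delta,\hat t)$. With $\tilde\omega=\alpha\log(\tilde\delta/\hat t)$,
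$$\xi_i=\sqrt N\log\frac{T_i}{M_i(\alpha,\tilde\omega)},\qquad(\xi_0,\xi_1)\to \mathrm N\left(0,\begin{pmatrix}1&1\\1&2\end{pmatrix}\right).\tag{7.10}$$
In particular $pT_0/N\to1$ in probability.

*The case $\alpha<4$.* With probability tending to one, $(\alpha,\tilde\omega)$ lies in the search rectangle at distance at least $w_p/2\gg N^{-1/2}$ from its boundary. By (7.9) and the inverse function theorem, the equations then have a unique root there, and
$$\sqrt N(\hat\alpha-\alpha)=\alpha(\xi_0-\xi_1)+o_P(1)\to \mathrm N(0,\alpha^2).$$

*The case $4<\alpha<8$.* Since $\mathbb Eb^4<\infty$, we have $\hat V=\tilde\delta^2v+O_P(p^{-1/2})$. The relative error is $O_P(\delta^{-2}p^{-1/2})=o_P(N^{-1/2})$. The equation involving $\hat V$ thus defines a curve $\omega(a)$ with
$$\omega(\alpha)=\tilde\omega+o_P(N^{-1/2}),\qquad\omega'(a)=-L\{1+o_P(1)\}.$$
This curve stays in the region where (7.9) holds. Hence there is a unique root with probability tending to one, and $\sqrt NL(\hat\alpha-\alpha)=-\xi_0+o_P(1)$.

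*The case $\alpha>8$.* Use the identity
$$H_4(g+x)=H_4(g)+4xH_3(g)+6x^2H_2(g)+4x^3g+x^4 .$$
Since $\mathbb Eb^8<\infty$,
$$p^{-1}\sum_jH_4(z_j)=\tilde\delta^4v^2\kappa+p^{-1}\sum_jH_4(g_j)+O_P(\delta p^{-1/2}).$$
Again $\hat V=\tilde\delta^2v+O_P(p^{-1/2})$. Because $pV^4\to\infty$, a root exists with probability tending to one, and $\sqrt pV^2\{\kappa(\hat\alpha)-\kappa(\alpha)\}\to \mathrm N(0,24)$. The delta method gives the limit of $\hat\alpha$.

In each case $\hat I/I\to1$ follows by substitution. ∎

### 7.4. Proof of Theorem 3

We combine the integration by parts behind the van Trees inequality (Gill and Levit (1995)) with Stein's characterization of the normal law. Let $\varpi$ be a smooth probability density with compact support in $\Theta_+$. Let $\mathbb E_\varpi$ average over $\theta\sim\varpi$ and over the data. Using the direction (3.3), put
$$W=\hat I^{1/2}(\alpha-\hat\alpha),\qquad Y=\Delta/\sqrt I .$$
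By Theorems 1 and 2, $\limsup\mathbb E_\varpi Y^2\le1$ and $W\to \mathrm N(0,1)$.

In the coordinates $(\alpha,\eta)$, this direction is a vector field $\mathbf w$ with first component one. On the support of $\varpi$, the field, its divergence and the derivative of $\log I$ along it are all $O(\Lambda)$. If $F(\theta,X,y)$ is bounded and Lipschitz in $\theta$, integration by parts gives
$$\mathbb E_\varpi(\dot F+F\Delta)=-\int(\mathbb E_\theta F)\,\mathrm{div}(\varpi\mathbf w)\,d\theta .$$
Take $F=k(W)\chi(\hat I/I)/\sqrt I$. Here $\chi$ is smooth, supported in $[1/2,2]$ and equal to one near $1$. The function $k$ may depend on $(X,y)$ and satisfies $|k|,|k'|\le C$. Since $\Lambda/\sqrt I\to0$ and $\hat I/I\to1$, we obtain, uniformly over such $k$,
$$\mathbb E_\varpi\{k'(W)+k(W)Y\}\to0.\tag{7.11}$$

First let $k$ be the identity clipped to $[-C,C]$. Then (7.11) gives $\mathbb E_\varpi k(W)Y\to-\mathbb P(|U|<C)$, and so
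$$\limsup\mathbb E_\varpi\{Y+k(W)\}^2\le2\,\mathbb P(|U|>C).$$
Letting $C\to\infty$ shows that $Y+W\to0$ in probability.

Now let $A$ be a Borel set depending measurably on the data. Stein's equation
$$k'(w)-wk(w)=1_A(w)-\Phi(A)$$
has an absolutely continuous solution with $|k|\le2$ and $|k'|\le2$ (Chen, Goldstein, and Shao (2011), Lemma 2.4). It follows that $|wk(w)|\le3$. By (7.11),
$$\big|\mathbb E_\varpi\{1_A(W)-\Phi(A)\}\big|\le\mathbb E_\varpi\min(2|Y+W|,\,2|Y|+3)+o(1).$$
The minimum tends to zero in probability and is bounded in $L^2$, so the right side tends to zero. Approximating $\pi1_{\Theta_+}$ in $L^1$ by multiples of densities $\varpi$, we conclude that
$$\sup_A\Big|\int_{\Theta_+}\mathbb E_\theta\{1_A(W)-\Phi(A)\}\,\pi(\theta)\,d\theta\Big|\to0.\tag{7.12}$$

For part 2, let $A$ be the interval with center $\hat I^{1/2}(a_p-\hat\alpha)$ and radius $x'>x$. Then $\Phi(A)\le2\Phi(x')-1$. Apply (7.12), use $\hat I/I\to1$, and let $x'\downarrow x$. This proves the bound at our chosen $\sigma$, and hence for the infimum. Equality for $\hat\alpha$ follows from Theorem 2.

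For part 1, let $u=\Pi(\Theta_+\mid\mathcal D)$. Take $A$ to be the set where the density of $\Pi(W\in\cdot\,,\Theta_+\mid\mathcal D)$ exceeds $u\phi$. By (7.12), the total variation distance between this measure and $u\Phi$ tends to zero in mean. The distance between $\Pi(W\in\cdot\mid\mathcal D)$ and $\Phi$ is larger by at most $1-u$, and
$$\int_{\Theta_+}\mathbb E_\theta(1-u)\,\pi(\theta)\,d\theta=\mathbb E_\pi\{u(1-u)\}.$$

The last quantity is at most the error probability of any test of $\Theta_+$ against its complement. If $\gamma>3/4$, the complement is a null set. If $\gamma\le3/4$, it equals $\{\alpha>\alpha_\gamma\}$ up to a null set. The estimates at the start of Section 7.3 show that
$$\mathbb P_\theta(z_*>\log p)\to1\{\alpha<\alpha_\gamma\},\qquad\alpha\notin\{2,\alpha_\gamma\},\tag{7.13}$$
which supplies a test whose error tends to zero. ∎

### 7.5. Proof of Theorem 4

Join $\theta$ to $\theta'$ by the curve on which $h$ is constant. It is a compact subset of $\Theta_-$, and along it $V$ and $\sigma$ are constant. The total variation distance between the endpoints is at most $\frac12\int\mathbb E|\Delta|\,d\alpha$, which tends to zero by Theorem 1. Rescaling $y$ extends this to any common $\sigma$, and proves part 1.

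For part 2, fix $h$ and draw $\alpha$ from $\pi(\cdot\mid h,\alpha>\alpha_\gamma)$. By part 1 and dominated convergence, the total variation distance between the joint law of $(\alpha,\mathcal D)$ and the product of its marginals tends to zero. That distance is the expected distance between the posterior and the prior, both conditioned on $h$ and on $\alpha>\alpha_\gamma$. By (7.13), as in Section 7.4, the posterior probability of $\alpha>\alpha_\gamma$ given $h$ tends to one. Integrating over $h$ proves the first claim.

If $\gamma<1/2$, Theorem 1 applies to two linearly independent directions, and hence to all bounded directions by linearity of the score. Therefore $\|\mathbb P_\theta-\mathbb P_{\theta'}\|_{TV}\to0$ for all $\theta,\theta'\in\Theta_-$. The preceding argument then applies without conditioning on $h$. ∎
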